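\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{\Large\bf Extremal sign probabilities of random Bargmann invariants:\\ rank, parity, and obtuse vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
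\maketitle

\begin{abstract}
For three Haar-random pure states in $\bbC^d$, Zhang computed the probability that the Bargmann invariant has negative real part, an event that certifies basis-independent coherence. It is always below $\frac12$. We ask how close to one another ensemble can bring it. For $d\ge2$ and $1\le r\le d$, let $q_n(d,r)$ be the infimum of $\Pr\{\Re\Tr(\rho_1\cdots\rho_n)\ge0\}$ over independent, identically distributed states of rank at most $r$ on $\bbC^d$. For each fixed odd $n\ge3$ we show that $q_n(d,r)$ has exact order $1/(dr)$, and for each fixed even $n\ge6$ that it has exact order $1/r^2$. For $n=4$ the order is $1/r^2$ when $r\le d/\sqrt{\log d}$, and is determined up to a factor $\log d$ otherwise. In particular, for three states the least failure probability has order $1/d$ for pure ensembles but $1/d^2$ for mixed ones. For pure ensembles and even $n\ge4$, the real part is negative with probability at most $\frac23$, and this value is approached as $d\to\infty$. Finally, the largest family of states on $\bbC^d$ in which every triple has an invariant with negative real part has exactly $2d-1$ members.
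\end{abstract}

\setcounter{tocdepth}{2}{\small\tableofcontents}

%===================================================%
\section{Introduction}\label{sect:intro}
%===================================================%

The Bargmann invariant of $n$ density matrices on $\bbC^d$ is the complex number
\[
\Delta_n=\Tr(\rho_1\rho_2\cdots\rho_n).
\]
It is nonnegative when the states commute. The inequality $\Re(\Delta_n)<0$ therefore certifies that no basis diagonalizes all of them \cite{Designolle2021,Oszmaniec2024,Wagner2026}. For three independent Haar-random pure states, Zhang \cite[Theorem~6.6]{Zhang2026} proved that
\begin{equation}\label{eq:haar}
\Pr\{\Re(\Delta_3)<0\}=\frac12-\frac{\sqrt\pi\,\Gamma(d)}{4\,\Gamma(d+\frac12)}.
\end{equation}
In every dimension, then, the certificate fails more than half of the time.

Formula \eqref{eq:haar} does not say whether the barrier $\frac12$ belongs to the invariant or to the Haar measure. Nor does it say whether mixed states or longer cycles can do better. To answer these questions we let the ensemble vary. For $n\ge3$, $d\ge2$ and $1\le r\le d$, define the least failure probability
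\begin{equation}\label{eq:q}
q_n(d,r)=\inf_\mu\ \Pr\{\Re(\Delta_n)\ge0\},\qquad \rho_1,\ldots,\rho_n\ \text{independent with law }\mu,
\end{equation}
where $\mu$ runs over all Borel probability measures on the states of rank at most $r$ on $\bbC^d$. It is essential that the states come from one source, since otherwise a single fixed tuple would never fail. Our bounds on $q_n(d,r)$ come mostly from the two mechanisms in Table~\ref{tab:mechanisms}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.3cm}p{7cm}p{5.2cm}}
\hline
Mechanism & Content & Where it is used\\
\hline
obtuse angles & given one or two of the states, $\Re(\Delta_n)$ is the inner product of two i.i.d.\ vectors, which cannot be negative too often (Lemma~\ref{lem:obtuse}) & all lower bounds (Thm~\ref{th:lower})\\
simplices & the small eigenvalues of a mixed state can carry a regular simplex, which keeps $\Delta_n$ negative after one coincidence among the random labels & odd cycles (Thm~\ref{th:odd}); even cycles, through Lemma~\ref{lem:simplex} (Thms~\ref{th:even} and~\ref{th:four})\\
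\hline
\end{tabular}
\caption{The obstruction, and the device that matches it.}\label{tab:mechanisms}
\end{table}

\subsection{Main results}

The ranges $n\ge3$, $d\ge2$ and $1\le r\le d$ are assumed in all statements.
\begin{enumerate}
\item \emph{Odd cycles} (Theorems~\ref{th:lower} and~\ref{th:odd}). For odd $n$,
\[
\frac1{2dr+1}\le q_n(d,r)\le\frac{9n(n+1)}{2dr}.
\]
For three states, Theorem~\ref{th:lower}, Corollary~\ref{cor:pure} and Theorem~\ref{th:odd} give
\[
\frac1{2d-1}\le q_3(d,1)<\frac3{2d-1},\qquad\qquad \frac1{d^2}\le q_3(d,d)\le\frac{36}{d^2}.
\]
So the probability in \eqref{eq:haar} can be raised to $1-\Theta(d^{-1})$ with pure states and to $1-\Theta(d^{-2})$ with mixed states, and no further. This advantage of mixed states is not suggested by the range of $\Re(\Delta_3)$, whose minimum is attained at pure states by multilinearity.
\item \emph{Even cycles} (Theorems~\ref{th:lower}, \ref{th:even} and~\ref{th:four}). For even $n$, with an absolute constant $C$,
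\[
\frac1{2r^2+1}\le q_n(d,r)\le
\begin{cases}
\dfrac{n(2n-1)}{r^2},& n\ge6,\\[8pt]
\dfrac3{r^2}+\dfrac{C\log d}{d^2},& n=4.
\end{cases}
\]
Here a large dimension cannot compensate for a small rank. Together with item 1, this determines $q_n(d,r)$ up to factors depending only on $n$, except when $n=4$ and $r>d/\sqrt{\log d}$. In that range a gap of order at most $\log d$ remains.
\item \emph{Even cycles of pure states} (Theorem~\ref{th:twothirds}). For even $n$, every pure ensemble has $\Pr\{\Re(\Delta_n)<0\}\le\frac23$. For each such $n$ the constant is sharp as $d\to\infty$.
\item \emph{Negative families} (Theorem~\ref{th:family}). At most $2d-1$ states on $\bbC^d$, pure or mixed, can have $\Re(\Delta_3)<0$ for every triple. There are $2d-1$ pure states with this property.
\end{enumerate}

\subsection{Relation to previous work}

The values that a single Bargmann invariant can take are studied in \cite{Fernandes2024,ZhangXieLi2025}, and the joint values of several invariants in \cite{Wagner2026}; see \cite{ZhangXie2026} for a survey. The closest probabilistic result is \eqref{eq:haar}. We know of no earlier work on the optimization \eqref{eq:q}.

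The \emph{obtuse-angle mechanism} combines two classical ingredients. One is the fact that $\bbR^D$ contains at most $D+1$ pairwise obtuse vectors. The other is Katona's method of deriving inequalities for i.i.d.\ vectors from Tur\'an's theorem \cite{Katona1978,Turan1941}; see also \cite{LiMadiman}. We add only the conditioning that makes them apply to $\Delta_n$.

The \emph{negative-family problem} has a real predecessor. Generalizing Rosenfeld's theorem on almost orthogonal lines \cite{Rosenfeld1991}, Bilyk, Ferizovi\'c, Glazyrin, Matzke, Park and Vlasiuk \cite{Bilyk2023} considered unit vectors in $\bbR^d$. They showed that there are at most $2d$ if all triple products $\inner xy\inner yz\inner zx$ are nonpositive, and at most $d+1$ if all are negative. Our upper bound adapts the cubic trace argument familiar from Rosenfeld's theorem to complex mixed states. Our construction shows that over $\bbC$ the strict inequality still allows $2d-1$ vectors.

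The main new content lies in the \emph{mixed ensembles} of Sections~\ref{sect:mixed} and~\ref{sect:four}. The logarithm for $n=4$ comes from estimating the intersection of two thin strips, as in C\'ordoba's work on the Kakeya maximal function \cite{Cordoba1977}. Table~\ref{tab:status} summarizes these attributions. Tur\'an's theorem is the only outside result needed in the proofs.

\begin{table}[h]
\centering\small
\begin{tabular}{p{5.2cm}p{1.7cm}p{8cm}}
\hline
Result & Status & Comment\\
\hline
Lemma~\ref{lem:obtuse} (obtuse angles) & Known & method of \cite{Katona1978}; short proof given\\
Theorem~\ref{th:lower} (lower bounds) & New & reduction to Lemma~\ref{lem:obtuse}\\
Theorem~\ref{th:family} ($2d-1$ states) & Extends & real pure states in \cite{Bilyk2023}; the complex example is new\\
Theorem~\ref{th:twothirds} (the constant $\frac23$) & New & random cube roots of unity\\
Theorems~\ref{th:odd}, \ref{th:even} ($n\ne4$) & New & explicit finite ensembles\\
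Theorem~\ref{th:four} ($n=4$) & New & strip estimate in the manner of \cite{Cordoba1977}\\
\hline
\end{tabular}
\caption{Origin of the results. A result is called new if we know of no earlier statement of it.}\label{tab:status}
\end{table}

Section~\ref{sect:prelim} sets up the two mechanisms, and Section~\ref{sect:lower} proves the lower bounds. Section~\ref{sect:pure} deals with pure states, and Sections~\ref{sect:mixed} and~\ref{sect:four} with mixed states. Section~\ref{sect:conclusion} lists what remains open.

%===================================================%
\section{Ensembles, obtuse angles and simplices}\label{sect:prelim}
%===================================================%

\subsection{Conventions}

We write $[k]=\{1,\ldots,k\}$ and read positions in a cycle modulo $n$. Inner products are conjugate-linear in the first slot. Multiplying the states by positive numbers does not change the sign of $\Re(\Delta_n)$. We may therefore specify a state by any nonzero positive semidefinite matrix, and a pure state by any nonzero vector. An ensemble on $\bbR^{d'}$ with $d'\le d$ is also an ensemble on $\bbC^d$.

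For $k\ge2$, a \emph{simplex of size $k$} is a family $f_1,\ldots,f_k\in\bbR^{k-1}$ with
\begin{equation}\label{eq:simplex}
\inner{f_a}{f_b}=k\delta_{ab}-1.
\end{equation}
It exists because this Gram matrix is positive semidefinite of rank $k-1$. Its vectors sum to zero.

\subsection{The obtuse-angle mechanism}

Tur\'an's theorem \cite{Turan1941} states that a graph on $N$ vertices with no clique of size $k+1$ has at most $(1-\frac1k)\frac{N^2}2$ edges.

\begin{lem}\label{lem:obtuse}
Let $X,X'$ be i.i.d.\ random vectors in a real Euclidean space of dimension $D\ge1$.
\begin{enumerate}[(i)]
\item $\Pr\{\inner X{X'}\ge0\}\ge\frac1{D+1}$.
\item If there is a vector $v$ such that almost surely $X=0$ or $\inner Xv>0$, then $\Pr\{\inner X{X'}\ge0\}\ge\frac1D$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $x_1,\ldots,x_m$ have pairwise negative inner products. Suppose first that $\inner{x_i}v>0$ for all $i$. Any linear relation can be written as $\sum_{i\in P}c_ix_i=\sum_{j\in Q}c_jx_j=:u$, with disjoint sets $P,Q$ and positive coefficients. Then $\|u\|^2=\sum_{i\in P,j\in Q}c_ic_j\inner{x_i}{x_j}\le0$, so $u=0$. Pairing with $v$ shows that $P$ and $Q$ are empty. Hence the $x_i$ are linearly independent and $m\le D$. In general, the same argument applies to $x_1,\ldots,x_{m-1}$ with $v=-x_m$ and gives $m\le D+1$.

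Now take $N$ independent copies of $X$ and join two of them when their inner product is negative. Almost surely this graph has no clique of size $k+1$, where $k=D+1$ in case (i) and $k=D$ in case (ii). Taking expectations in Tur\'an's bound gives $\binom N2\Pr\{\inner X{X'}<0\}\le(1-\frac1k)\frac{N^2}2$. Let $N\to\infty$.
\end{proof}

\subsection{The simplex mechanism}

Let $n\ge4$ and $r\ge2$, let $f_1,\ldots,f_r$ be a simplex of size $r$, and put $\eta=2\cos\frac\pi{n-1}>0$. Using the splitting $\bbR^r=\bbR\oplus\bbR^{r-1}$, define
\begin{equation}\label{eq:M}
M(a,b)=\begin{pmatrix}\eta&f_b^\tp\\ f_a&0\end{pmatrix}\quad(a,b\in[r]),\qquad E=\begin{pmatrix}1&0\\0&0\end{pmatrix}.
\end{equation}
Consider a cyclic sequence $M_1,\ldots,M_n$ in which each $M_i$ is either $E$ or some $M(a_i,b_i)$. It has an \emph{edge defect} at $i$ if $M_i=E$. It has a \emph{vertex defect} at $i$ if $M_{i-1}\ne E$, $M_i\ne E$ and $b_{i-1}=a_i$.

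\begin{lem}\label{lem:simplex}
\begin{enumerate}[(i)]
\item If the sequence has at most one defect in total, then $\Tr(M_1\cdots M_n)<0$.
\item Let $n=4$ and suppose that there is no edge defect. Then $\Tr(M_1M_2M_3M_4)=-1$ unless there are vertex defects at both $1$ and $3$, or at both $2$ and $4$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $M(a,b)=R_aBR_b^\tp$ and $R_b^\tp R_a=\diag(1,\inner{f_b}{f_a})$, where
\[
R_a=\begin{pmatrix}1&0\\0&f_a\end{pmatrix}\in\bbR^{r\times2},\qquad B=\begin{pmatrix}\eta&1\\1&0\end{pmatrix}.
\]
Put $T(c)=\diag(1,c)B$. The matrix $T=T(-1)$ has trace $\eta$ and determinant $1$. Its eigenvalues are the distinct numbers $e^{\pm\ii\pi/(n-1)}$, so $T^{n-1}=-I$.

If there is no edge defect, then
\begin{equation}\label{eq:transfer}
\Tr(M_1\cdots M_n)=\Tr\big(T(c_1)\cdots T(c_n)\big),\qquad c_i=\inner{f_{b_{i-1}}}{f_{a_i}},
\end{equation}
and $c_i=-1$ unless there is a vertex defect at $i$. With at most one vertex defect, we may rotate the cycle so that $c_2=\cdots=c_n=-1$. The trace is then $-\Tr T(c_1)=-\eta$.

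If the only defect is an edge defect, rotate the cycle so that $M_n=E$. The trace is the upper left entry of $M_1\cdots M_{n-1}=R_{a_1}BT^{n-2}R_{b_{n-1}}^\tp$, which equals the upper left entry of $BT^{n-2}$. Since $B$ and $T$ have the same first row, this entry is $-1$. This proves (i).

For $n=4$ we have $\eta=1$, and the right-hand side of \eqref{eq:transfer} expands to
\[
(1+c_1)(1+c_3)+(1+c_2)(1+c_4)-1.
\]
This proves (ii).
\end{proof}

The matrices \eqref{eq:M} will arise as limits, in the following way.

\begin{lem}\label{lem:limit}
Let $x$ be a random label, and for $t>1$ let $V_x(t)$ be a nonzero real $d\times r$ matrix depending measurably on $x$. Suppose that for two independent labels $x,y$, almost surely,
\begin{equation}\label{eq:limit}
V_x(t)^\tp V_y(t)=\lambda_{xy}(t)\big(M_{xy}+o(1)\big)\quad\text{as }t\to\infty,\qquad\lambda_{xy}(t)>0.
\end{equation}
Then, for independent labels $x_1,\ldots,x_n$,
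\[
q_n(d,r)\le\Pr\{\Tr(M_{x_1x_2}M_{x_2x_3}\cdots M_{x_nx_1})\ge0\}.
\]
\end{lem}

\begin{proof}
Use the ensemble $\rho_x\propto V_x(t)V_x(t)^\tp$, whose states have rank at most $r$. Then $\Delta_n$ is a positive multiple of $\Tr\prod_{i=1}^nV_{x_i}(t)^\tp V_{x_{i+1}}(t)$. For almost every tuple of labels whose limiting trace is negative, $\Delta_n<0$ for all large $t$. Apply Fatou's lemma to the indicator of $\{\Delta_n<0\}$.
\end{proof}

%===================================================%
\section{Lower bounds for every ensemble}\label{sect:lower}
%===================================================%

A reflection of an odd cycle fixes one vertex, while an even cycle has a reflection that fixes two. This is the source of the dependence on parity.

\begin{thrm}\label{th:lower}
We have
\[
q_n(d,r)\ge\frac1{2dr+1}\quad(n\text{ odd}),\qquad q_n(d,r)\ge\frac1{2r^2+1}\quad(n\text{ even}),\qquad q_3(d,r)\ge\frac1{r(2d-r)}.
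\]
\end{thrm}

\begin{proof}
Give spaces of complex matrices the real inner product $\Re\Tr(X^\dagger Y)$. Condition on $\rho_1$ and write $\rho_1=VV^\dagger$, where $V$ is a $d\times s$ matrix of rank $s\le r$.
\begin{itemize}
\item \textbf{Odd cycles.} For $n=2k+1$, put $X=\rho_{k+1}\rho_k\cdots\rho_2V$ and $X'=\rho_{k+2}\cdots\rho_nV$. Each is a product of $k$ independent states with $V$, and the two use disjoint sets of states. So they are i.i.d., they lie in a space of real dimension at most $2dr$, and $\Delta_n=\Tr(X^\dagger X')$. Apply Lemma~\ref{lem:obtuse}(i).
\item \textbf{Even cycles.} For $n=2k$, condition also on $\rho_{k+1}=WW^\dagger$, where $W$ has at most $r$ columns. Put $X=W^\dagger\rho_k\cdots\rho_2V$ and $X'=W^\dagger\rho_{k+2}\cdots\rho_nV$. These are i.i.d.\ in a space of real dimension at most $2r^2$, and again $\Delta_n=\Tr(X^\dagger X')$. Apply Lemma~\ref{lem:obtuse}(i).
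\item \textbf{Three states.} Here $X=\rho_2V$ lies in the real space $\{HV:H=H^\dagger\}$. The kernel of $H\mapsto HV$ has dimension $(d-s)^2$, so this space has dimension $s(2d-s)\le r(2d-r)$. It contains $V$, and $\Tr(X^\dagger V)=\|\rho_2^{1/2}V\|^2$ is positive unless $X=0$. Apply Lemma~\ref{lem:obtuse}(ii).
\end{itemize}
In each case, average over the states on which we conditioned.
\end{proof}

%===================================================%
\section{Pure states}\label{sect:pure}
%===================================================%

\subsection{Three states: the largest negative family}

The number $\Re\Tr(\rho_i\rho_j\rho_k)$ is symmetric in $i,j,k$. Call $\rho_1,\ldots,\rho_N$, with $N\ge3$, a \emph{negative family} if this number is negative for all distinct $i,j,k$.

\begin{thrm}\label{th:family}
For $d\ge2$, every negative family of states on $\bbC^d$ has at most $2d-1$ members, and there is a negative family of $2d-1$ pure states.
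\end{thrm}

\begin{proof}
We prove the bound first and then construct the family.
\begin{itemize}
\item \textbf{Step 1: The upper bound.} Let $A_i$ be the multiple of $\rho_i$ with largest eigenvalue $1$, and put $S=\sum_iA_i$. Then $A_i^2\le A_i$ and $\Tr A_i^3\ge1$. By inclusion--exclusion,
\[
\sum_{i,j,k\text{ distinct}}\Tr(A_iA_jA_k)=\Tr S^3-3\sum_i\Tr(SA_i^2)+2\sum_i\Tr A_i^3\ge\Tr(S^3-3S^2)+2N.
\]
For $s\ge0$ we have $s^3-3s^2+4=(s-2)^2(s+1)\ge0$, so the right-hand side is at least $2N-4d$. The left-hand side is real and negative. Hence $N<2d$.

\item \textbf{Step 2: Vectors with imaginary overlaps.} Let $N=2d-1$ and $\theta_l=(2l-1)\pi/N$ for $l\in[N]$. Thus $\theta_d=\pi$ and $\theta_{N+1-l}=2\pi-\theta_l$. Define unit vectors
\[
v_j=\frac1{\sqrt N}\Big(\sqrt2\,e^{\ii j\theta_1},\ldots,\sqrt2\,e^{\ii j\theta_{d-1}},(-1)^j\Big)\in\bbC^d,\qquad j\in[N].
\]
For $j<k$ and $m=k-j$,
\[
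\Re\inner{v_j}{v_k}=\frac1N\sum_{l=1}^Ne^{\ii m\theta_l}=0,\qquad
\Im\inner{v_j}{v_k}=\frac2N\sum_{l=1}^{d-1}\sin(m\theta_l)=\frac2N\,\frac{\sin^2\frac{(d-1)m\pi}N}{\sin\frac{m\pi}N}.
\]
The last number is positive, because $0<m<N$ and $\gcd(d-1,N)=1$. So $\inner{v_j}{v_k}=\ii\gamma_{jk}$ with $\gamma_{jk}>0$ whenever $j<k$.

\item \textbf{Step 3: Turning all overlaps by the same angle.} Put $\gamma_{kj}=\gamma_{jk}$ and $w_j=v_j-\frac\varepsilon2\sum_{k\ne j}\gamma_{jk}v_k$. The $v_j$ are orthonormal for the real inner product $\Re\inner\cdot\cdot$. Hence, for $j<k$,
\[
\Re\inner{w_j}{w_k}=-\varepsilon\gamma_{jk}+O(\varepsilon^2),\qquad\Im\inner{w_j}{w_k}=\gamma_{jk}+O(\varepsilon),
\]
and so $\arg\inner{w_j}{w_k}=\frac\pi2+\varepsilon+O(\varepsilon^2)$. For $j<k<l$, the product $\inner{w_j}{w_k}\inner{w_k}{w_l}\overline{\inner{w_j}{w_l}}$ therefore has argument $\frac\pi2+\varepsilon+O(\varepsilon^2)$. Its real part is negative for small $\varepsilon>0$.\qedhere
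\end{itemize}
\end{proof}

\begin{cor}\label{cor:pure}
For $d\ge2$,
\[
\frac1{2d-1}\le q_3(d,1)\le\frac3{2d-1}-\frac2{(2d-1)^2}.
\]
\end{cor}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. Under the uniform law on the family of Theorem~\ref{th:family}, failure requires that some member be drawn twice. This has probability $1-(1-\frac1N)(1-\frac2N)$ with $N=2d-1$.
\end{proof}

For $d=2,3,4$ this ensemble gives $\Pr\{\Re(\Delta_3)<0\}=\frac29,\frac{12}{25},\frac{30}{49}$. The Haar values are $\frac16,\frac7{30},\frac{19}{70}$.

\subsection{Even cycles: the constant two thirds}

\begin{thrm}\label{th:twothirds}
For even $n\ge4$ and $d\ge2$,
\[
\frac13\le q_n(d,1)\le\frac13+\frac{2n}{3d}.
\]
\end{thrm}

\begin{proof}
The lower bound is Theorem~\ref{th:lower}. Let $W$ be a random Hermitian $d\times d$ matrix with zero diagonal, whose entries above the diagonal are independent uniform cube roots of unity. The matrix $G=I+W/d$ is positive definite by diagonal dominance, so it is the Gram matrix of $d$ unit vectors in $\bbC^d$. For the uniform law on these vectors, $\Delta_n=\prod_iG_{a_ia_{i+1}}$ with independent uniform $a_i\in[d]$.

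With probability at least $1-\frac nd$ we have $a_1\notin\{a_2,\ldots,a_n\}$ and $a_2\ne a_n$. For such labels the pair $\{a_1,a_2\}$ occurs exactly once in the product. The phase of $\Delta_n$ is then a uniform cube root of unity, and $\Re(\Delta_n)<0$ with probability $\frac23$ over $W$. Hence some $W$ achieves $\Pr\{\Re(\Delta_n)<0\}\ge\frac23(1-\frac nd)$.
\end{proof}

%===================================================%
\section{Mixed states}\label{sect:mixed}
%===================================================%

\subsection{Odd cycles}

For odd $n$, the pure states given by a simplex $g_1,\ldots,g_m$ have $\Delta_n<0$ unless two adjacent labels coincide. We split each of these states into a class of $k$ mixed states. The added part is negligible when adjacent classes differ. When exactly one adjacent pair lies in the same class, the added part dominates, and it is negative if the two states are different.

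\begin{thrm}\label{th:odd}
For odd $n\ge3$,
\[
q_n(d,r)\le\frac{9n(n+1)}{2dr}.
\]
Moreover $q_3(d,d)\le36/d^2$.
\end{thrm}

\begin{proof}
Let $m,k\ge2$ be integers, to be chosen in Step 4.
\begin{itemize}
\item \textbf{Step 1: The states.} In $\bbR^m\oplus\bbR^{k-1}\oplus\bbR^{m-1}$, take an orthonormal basis $(e_a)$ of the first summand, a simplex $(f_b)$ of size $k$ in the second, and a simplex $(g_a)$ of size $m$ in the third. Let $P$ be the orthogonal projection onto the second summand. For $(a,b)\in[m]\times[k]$ and large $t$, put
\begin{equation}\label{eq:oddstates}
A_{ab}=u_{ab}u_{ab}^\tp+tP+t^2g_ag_a^\tp,\qquad u_{ab}=t^{(n+3)/2}e_a+f_b.
\end{equation}
These matrices have rank $k+1$ and act in dimension $2m+k-2$.

\item \textbf{Step 2: Expanding the trace.} Fix labels $(a_i,b_i)$ for $i\in[n]$ and write $u_i=u_{a_ib_i}$. The third summand is orthogonal to the other two, so
\begin{equation}\label{eq:oddtrace}
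\Tr\prod_{i=1}^nA_{a_ib_i}=t^{2n}\prod_{i=1}^n\inner{g_{a_i}}{g_{a_{i+1}}}+\sum_{J\subseteq[n]}t^{n-|J|}Z_J.
\end{equation}
Here $Z_J$ is the trace of the product that has $u_iu_i^\tp$ at the positions $i\in J$ and $P$ at the others. Thus $Z_\emptyset=k-1$. For $J\ne\emptyset$, the number $Z_J$ is a product with one factor for each $i\in J$. If $j$ is the next element of $J$ around the cycle, this factor is
\[
\begin{cases}
\inner{u_i}{u_j}=t^{n+3}\delta_{a_ia_j}+\inner{f_{b_i}}{f_{b_j}},& j=i+1,\\
\inner{u_i}{Pu_j}=\inner{f_{b_i}}{f_{b_j}},& j\ne i+1.
\end{cases}
\]

\item \textbf{Step 3: The sign.} Suppose that $a_i\ne a_{i+1}$ for all $i$. Then every $Z_J$ is bounded in $t$. Since $n$ is odd, \eqref{eq:oddtrace} equals $-t^{2n}+O(t^n)$.

Suppose next that $a_i=a_{i+1}$ for exactly one $i$, and that $b_i\ne b_{i+1}$ for this $i$. The set $J=\{i,i+1\}$ contributes $-t^{n-2}(t^{n+3}-1)$. Each strictly larger set contributes $O(t^{n-3}t^{n+3})$, and every other set contributes $O(t^n)$. So \eqref{eq:oddtrace} equals $-t^{2n+1}+O(t^{2n})$.

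There are finitely many tuples of labels, so one large $t$ makes the trace negative in all these cases.

\item \textbf{Step 4: Counting.} Draw the labels uniformly. Failure requires either $(a_i,b_i)=(a_{i+1},b_{i+1})$ for some $i$, or $a_i=a_{i+1}$ for two values of $i$. Hence
\begin{equation}\label{eq:oddcount}
\Pr\{\Re(\Delta_n)\ge0\}\le\frac n{mk}+\binom n2\frac1{m^2}.
\end{equation}
For $d\ge4$ and $r\ge3$, take $m=\lceil d/3\rceil$ and $k=\min(r-1,m)$. Then $m,k\ge2$, the dimension is at most $3m-2\le d$, and the rank is at most $r$. Also $m^2\ge mk\ge dr/9$, which gives the first bound.

For $n=3$, two adjacent coincidences mean $a_1=a_2=a_3$, so the last term of \eqref{eq:oddcount} can be replaced by $1/m^2$. For $r=d\ge4$ we have $k=m$, and the total is at most $4/m^2\le36/d^2$.

If $d\le3$, both claimed bounds exceed $1$. If $r\le2$, the uniform law on a simplex of size $d+1$ fails with probability at most $n/(d+1)$, which suffices.\qedhere
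\end{itemize}
\end{proof}

For $n=3$ and $k=m$, the family \eqref{eq:oddstates} has about $d^2/9$ members, and every triple of distinct members that is not contained in one class is negative. By Theorem~\ref{th:family}, exceptional triples are unavoidable once there are $2d$ states. Since $36/d^2<1/(2d-1)$ for $d\ge72$, this ensemble outperforms every pure ensemble in those dimensions.

\subsection{Even cycles of length at least six}

\begin{thrm}\label{th:even}
For every $n\ge5$, and in particular for even $n\ge6$,
\[
q_n(d,r)\le\frac{n(2n-1)}{r^2}.
\]
\end{thrm}

\begin{proof}
We may assume $r\ge2$, and we work in $\bbR^r$ with its standard basis $(e_a)$. Let $\mathbf1=\sum_ae_a$, and let $F$ be the $(r-1)\times r$ matrix whose columns form a simplex $f_1,\ldots,f_r$. Then $Fe_a=f_a$ and $F\mathbf1=0$. With $\eta$ as in \eqref{eq:M}, define the $r\times r$ matrices
\[
V_a(t)=\begin{pmatrix}te_a+\frac\eta2\mathbf1&\ F^\tp\end{pmatrix},\qquad\text{so that}\qquad
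V_a^\tp V_b=\begin{pmatrix}t^2\delta_{ab}+\eta t+\frac{\eta^2r}4&tf_a^\tp\\ tf_b&FF^\tp\end{pmatrix}.
\]
Thus \eqref{eq:limit} holds, with limit $M(b,a)$ if $a\ne b$ and limit $E$ if $a=b$.

Draw $a_1,\ldots,a_n$ uniformly from $[r]$. An edge defect at $i$ means $a_i=a_{i+1}$, and a vertex defect at $i$ implies $a_{i-1}=a_{i+1}$. Since $n\ge5$, the $2n$ pairs $\{i,i+1\}$ and $\{i-1,i+1\}$ are all different. Any two of the corresponding equalities therefore hold together with probability $r^{-2}$. So the probability of at least two defects is at most $\binom{2n}2r^{-2}$. Apply Lemmas~\ref{lem:simplex}(i) and~\ref{lem:limit}.
\end{proof}

%===================================================%
\section{Four states: the exceptional length}\label{sect:four}
%===================================================%

The last proof breaks down for $n=4$, where the single coincidence $a_1=a_3$ can create two defects. In fact $\Tr(\rho\sigma\rho\tau)\ge0$ for all states, so an ensemble of $N$ states fails with probability at least $1/N$. To approach $d^{-2}$ we need about $d^2$ states. Each of them will sort the others into $r$ classes in its own way, so that two given states are rarely put in the same class by both of their neighbours.

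\begin{thrm}\label{th:four}
There is an absolute constant $C$ such that, for all $d\ge2$ and $1\le r\le d$,
\[
q_4(d,r)\le\frac3{r^2}+\frac{C\log d}{d^2}.
\]
\end{thrm}

The bound is trivial for $r=1$ and, if $C$ is large, for $d<12$. In the rest of this section $r\ge2$ and $d\ge12$. We use the matrices \eqref{eq:M} with $\eta=2\cos\frac\pi3=1$.

\subsection{The ensemble}

Choose $D=2^L$ with $6D\le d<12D$, so that $L\ge1$. For $l\in[L]$ put $D_l=\lceil(\frac25)^lD\rceil$. Divide $[0,1]$ into $D_l$ equal cells, and let $G_l$ be the set of their midpoints. Put $\Lambda=\{(l,s):l\in[L],\ s\in G_l\}$.

A label $x$ consists of three independent, uniformly distributed objects:
\begin{itemize}
\item a binary word $\xi_x\in\{0,1\}^L$;
\item a point $(\alpha_x,\beta_x)\in[1,2]\times[0,1]$;
\item a map $\pi_x:\Lambda\to[r]$.
\end{itemize}
Put $\phi_x(s)=2\beta_xs-\alpha_xs^2$, so that $|\phi_x|\le2$ on $[0,1]$. For two labels, the concave quadratic $\phi_x+\phi_y$ has its maximum at
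\begin{equation}\label{eq:sxy}
s_{xy}=\frac{\beta_x+\beta_y}{\alpha_x+\alpha_y}\in[0,1].
\end{equation}
Given $x$ and $\alpha_y$, this number is uniform on an interval of length at least $\frac14$. Hence
\begin{equation}\label{eq:density}
\text{given }x,\text{ the random variable }s_{xy}\text{ has density at most }4.
\end{equation}
If $\xi_x\ne\xi_y$, define the \emph{key} $h(x,y)=h(y,x)=(l,s)\in\Lambda$ as follows. Its \emph{level} $l$ is the first position at which the words differ, and $s\in G_l$ is the midpoint of the cell containing $s_{xy}$. This cell is almost surely unique.

The rows of $V_x(t)$ are indexed by the triples $(l,w,s)$ with $(l,s)\in\Lambda$ and $w\in\{0,1\}^l$. Their number is
\[
\sum_{l=1}^L2^lD_l\le D\sum_{l\ge1}\Big(\frac45\Big)^l+2^{L+1}=6D\le d,
\]
and we add zero rows to reach $d$. Row $(l,w,s)$ is the following vector of $\bbR\oplus\bbR^{r-1}$:
\begin{equation}\label{eq:rows}
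\begin{cases}
t^{6l+1+\phi_x(s)}\,(1,\ 0),&\text{if $w$ is the prefix of $\xi_x$ of length $l$},\\[2pt]
t^{6l-1+\phi_x(s)}\,\big(\tfrac12,\ f_{\pi_x(l,s)}^\tp\big),&\text{if $w$ is that prefix with its last bit flipped},\\[2pt]
0,&\text{otherwise}.
\end{cases}
\end{equation}

\begin{lem}\label{lem:realize}
The matrices \eqref{eq:rows} satisfy \eqref{eq:limit}. If $\xi_x=\xi_y$, then $M_{xy}=E$. Otherwise $M_{xy}=M\big(\pi_x(h),\pi_y(h)\big)$, where $h=h(x,y)$.
\end{lem}

\begin{proof}
The matrix $V_x^\tp V_y$ is the sum of the outer products of corresponding rows. The rows of level $j$ contribute $O(t^{12j+6})$.

Suppose that the words first differ at position $l$. At a level $j>l$, no row is nonzero in both matrices. The levels $j<l$ contribute $O(t^{12l-6})$. At level $l$, the prefix of each word is the flipped prefix of the other, so the contribution is
\[
t^{12l}\sum_{s\in G_l}t^{\phi_x(s)+\phi_y(s)}\left[\begin{pmatrix}\frac12&f_{\pi_y(l,s)}^\tp\\0&0\end{pmatrix}+\begin{pmatrix}\frac12&0\\ f_{\pi_x(l,s)}&0\end{pmatrix}\right].
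\]
The bracket is $M(\pi_x(l,s),\pi_y(l,s))$. Almost surely, the largest exponent is attained only at the point of $G_l$ nearest to $s_{xy}$, which is the midpoint in the key. That exponent is at least $12l-4$, so this term dominates all others.

If $\xi_x=\xi_y$, level $L$ contributes $\lambda(t)(E+O(t^{-4}))$, where
\[
\lambda(t)=t^{12L+2}\sum_{s\in G_L}t^{\phi_x(s)+\phi_y(s)}\ge t^{12L-2}.
\]
The other levels contribute $O(t^{12L-6})$.
\end{proof}

\subsection{Collisions of keys}

Let $x_1,\ldots,x_4$ be independent labels, and abbreviate the subscript $x_i$ to $i$. Let $\cH_i$ be the event that the keys $h(x_{i-1},x_i)$ and $h(x_i,x_{i+1})$ are both defined and are equal.

\begin{lem}\label{lem:collisions}
For an absolute constant $C_0$ and every $i$,
\[
\Pr(\cH_i)\le\frac7D,\qquad\Pr(\cH_i\cap\cH_{i+2})\le C_0\,\frac{1+2\log D}{D^2}.
\]
\end{lem}

\begin{proof}
By symmetry, take $i=2$. A uniform word first differs from a given word at position $l$ with probability $2^{-l}$. The words are independent of the points $(\alpha_j,\beta_j)$.
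\begin{itemize}
\item \textbf{Step 1: One collision.} Both keys at $x_2$ have level $l$ with probability $4^{-l}$. By \eqref{eq:density}, $s_{23}$ falls in the same level-$l$ cell as $s_{12}$ with probability at most $4/D_l$. Hence
\[
\Pr(\cH_2)\le\sum_{l=1}^L4^{-l}\frac4{D_l}\le\frac4D\sum_{l\ge1}\Big(\frac58\Big)^l<\frac7D.
\]

\item \textbf{Step 2: Two collisions, the words.} Suppose that both keys at $x_2$ have level $l$ and both keys at $x_4$ have level $l'$. If $l\ge l'$, use that $\xi_1$ and $\xi_3$ first differ from $\xi_2$ at $l$, and that $\xi_4$ first differs from $\xi_1$ at $l'$. These conditions have probability $2^{-2l-l'}\le2^{-3(l+l')/2}$. If $l<l'$, exchange $x_2$ and $x_4$ to obtain the same final bound.

\item \textbf{Step 3: Two collisions, the points.} Fix $x_1,x_2,x_4$ and put $s=s_{12}$, $s'=s_{14}$. Collisions at levels $l$ and $l'$ force $|s_{23}-s|\le1/D_l$ and $|s_{34}-s'|\le1/D_{l'}$. By \eqref{eq:sxy}, the point $(\alpha_3,\beta_3)$ then lies in both of the strips
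\[
|\beta_3+\beta_2-s(\alpha_3+\alpha_2)|\le\frac4{D_l},\qquad|\beta_3+\beta_4-s'(\alpha_3+\alpha_4)|\le\frac4{D_{l'}}.
\]
The map $(\alpha,\beta)\mapsto(\beta-s\alpha,\beta-s'\alpha)$ has Jacobian of modulus $|s-s'|$. So the strips meet in a set of area $\kappa/|s-s'|$, where $\kappa=64/(D_lD_{l'})\ge D^{-2}$. The point $(\alpha_3,\beta_3)$ is uniform on a unit square. Averaging over $x_4$ with \eqref{eq:density}, we bound the probability by
\[
8\int_0^1\min\Big(1,\frac\kappa u\Big)\,\mathrm du\le8\big(D^{-2}+2\kappa\log D\big)\le\frac{512\,(1+2\log D)}{D_lD_{l'}}.
\]

\item \textbf{Step 4: Summing over the levels.} Steps 2 and 3, together with $D_l\ge(\frac25)^lD$, give
\[
\Pr(\cH_2\cap\cH_4)\le\frac{512\,(1+2\log D)}{D^2}\bigg(\sum_{l\ge1}\Big(\frac5{4\sqrt2}\Big)^l\bigg)^2.
\]
The series converges because $25<32$.\qedhere
\end{itemize}
\end{proof}

\subsection{The failure probability}

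\begin{proof}[Proof of Theorem~\ref{th:four}]
Consider the sequence $M_i=M_{x_ix_{i+1}}$ of Lemma~\ref{lem:realize}. An edge defect at $i$ is the event $\cE_i=\{\xi_i=\xi_{i+1}\}$. A vertex defect at $i$ is the event $\cC_i$ that both keys at $x_i$ are defined and have the same image under $\pi_i$.

Given all words and points, the events $\cC_i$ are independent, and $\cC_i$ has probability at most $\frac1r+\mathbf1_{\cH_i}$. By Lemma~\ref{lem:collisions},
\[
\Pr(\cC_i)\le\frac1r+\frac7D,\qquad\Pr(\cC_i\cap\cC_{i+2})\le\frac1{r^2}+\frac{14}{rD}+C_0\,\frac{1+2\log D}{D^2}.
\]
The event $\cE_i$ excludes $\cC_i$ and $\cC_{i+1}$. So by Lemma~\ref{lem:simplex}, the trace $\Tr(M_1M_2M_3M_4)$ is negative outside the following events.
\begin{itemize}
\item The two events $\cC_1\cap\cC_3$ and $\cC_2\cap\cC_4$.
\item The six events $\cE_i\cap\cE_j$ with $i<j$. Each has probability $D^{-2}$.
\item The eight events $\cE_i\cap\cC_j$ with $j\in\{i+2,i+3\}$. Each has probability $\Pr(\cC_j)/D$, because $\cC_j$ does not depend on $x_{j+2}$, which is one of $x_i,x_{i+1}$.
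\end{itemize}
Lemma~\ref{lem:limit} now gives
\[
q_4(d,r)\le\frac2{r^2}+\frac{36}{rD}+\frac{62+2C_0(1+2\log D)}{D^2}.
\]
To finish, use $\frac{36}{rD}\le\frac1{r^2}+\frac{324}{D^2}$ and $d/12<D\le d$.
\end{proof}

%===================================================%
\section{Concluding remarks}\label{sect:conclusion}
%===================================================%

The barrier $\frac12$ in \eqref{eq:haar} is a feature of the Haar measure. For a general ensemble, the obstruction is the number of pairwise obtuse vectors in a space of dimension about $dr$ for odd cycles and about $r^2$ for even cycles. For fixed $n$, this obstruction gives the correct order of the failure probability, apart from a possible logarithm at $n=4$.

These results concern the sign of $\Re(\Delta_n)$ and not its size. For any ensemble, $\bbE[\Delta_n]=\Tr\big((\bbE\rho_1)^n\big)>0$ and $|\Delta_n|\le1$, so $\bbE|\Re(\Delta_n)|\le2\Pr\{\Re(\Delta_n)\ge0\}$. A real part that is almost always negative must therefore be small on average. We make no claim about the number of measurements needed to detect its sign.

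Three questions remain open.
\begin{itemize}
\item \textbf{The logarithm for four states.} We have shown that $q_4(d,d)$ lies between constant multiples of $d^{-2}$ and $d^{-2}\log d$. Is the logarithm necessary?
\item \textbf{Constants for three states.} By Corollary~\ref{cor:pure}, all limit points of $d\,q_3(d,1)$ lie in $[\frac12,\frac32]$. Is the family of Theorem~\ref{th:family} asymptotically optimal? For mixed states we know only that $1\le d^2q_3(d,d)\le36$.
\item \textbf{Negativity with a margin.} How does the answer change if success means $\Re(\Delta_n)\le-\tau$ for a prescribed $\tau>0$? Our mixed states have widely separated eigenvalues, and we have not tried to optimize the margin.
\end{itemize}

\end{document}
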